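\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tol}{\mathrm{tol}}

\title{Bounding the condition number of Chebyshev filtered Ritz vectors
before and after column scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Chebyshev filtered subspace iteration, the condition number of the filtered
vectors decides whether CholeskyQR can be used. Di Napoli and Wu estimate it by
$\eta\rho_1^m$, which is exponential in the degree $m$. We consider, in exact
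arithmetic, Ritz vectors and a damped interval that starts at or above the
largest Ritz value, as in the ChASE library. For a single degree we prove an
attained bound that allows $\eta=1$, with no assumption on gaps or angles.
After column scaling, the condition number is at most $1+100m\mu$, where $\mu$
measures the filter on the orthogonal complement of the search space. This is
optimal up to a squared logarithm. In a run with constant degree and no
locking, the bound is linear in $m$ and independent of $\rho_1$ once the
hypothesis of Di Napoli and Wu has held for one iteration. Both bounds extend
to optimized degrees and inexact locking under explicit residual conditions.
Without such a condition, optimized degrees can produce a rank-deficient array.
\end{abstract}

\section{Introduction}

Chebyshev filtered subspace iteration computes the lowest eigenpairs of a
Hermitian matrix by repeating three steps: a polynomial filter, a QR
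factorization and a Rayleigh--Ritz projection. On parallel machines one would
like to carry out the second step with CholeskyQR2. The standard stability
guarantee for that algorithm requires a condition number of order at most
$\mathbf u^{-1/2}$, where $\mathbf u$ is the unit roundoff \cite{YNYF}. One
therefore needs to know how ill-conditioned the filter can make the vectors.

Di Napoli and Wu \cite{DW} proposed estimates for this purpose, and the ChASE
library uses them to select a QR algorithm. We prove a sharp form of their basic
estimate under a hypothesis that the algorithm enforces by construction. We then
show that the column-scaled condition number, which is the one that matters for
CholeskyQR2, obeys a bound that can be exponentially smaller.

\subsection{Earlier work on the conditioning of filtered vectors}

Rutishauser \cite{Rut} already limited the degree of the filter to keep the
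vectors from aligning with the dominant eigenvector. Stewart \cite{Ste} analyzed
the effect of the Rayleigh--Ritz step on convergence. The method later became a
standard tool in electronic structure calculations \cite{ZSTC}, and ChASE
\cite{WSD} assigns a separate degree to each vector.

Apart from \cite{DW}, the closest work is that of Horning and Nakatsukasa
\cite{HN}. They bound the condition number of a filtered orthonormal basis by a
ratio of filter values, divided by the cosine of the angle to the target
subspace \cite[Prop.~3.1]{HN}. For a rational filter with one eigenvalue near a
pole, they show that a column scaling makes the second iterate well conditioned
\cite[Thm.~4.1]{HN}. The idea that one filtering step prepares the basis for the
next, up to scaling, is theirs. Zhao \cite{Zhao} recently found entrywise
asymptotics of the Ritz vectors in power subspace iteration, for a fixed matrix
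whose eigenvalues have distinct moduli. Our bounds are not asymptotic, allow any
number of strongly amplified eigenvalues, and involve no eigenvalue gaps.

\subsection{The filtering step of the ChASE algorithm}

Let $A\in\C^{n\times n}$ be Hermitian with eigenvalues
$\lambda_1\le\dots\le\lambda_n$. The filter damps an interval $[\alpha,\beta]$
with $\beta\ge\lambda_n$, center $c$ and half-width $e>0$. We work with
\[
B=(cI-A)/e,\qquad\text{whose eigenvalues are } b_1\ge\dots\ge b_n\ge-1 .
\]
Let $C_m$ be the Chebyshev polynomial of the first kind of degree $m\ge1$. Put
\[
\rho(x)=x+\sqrt{x^2-1}\ \ (x\ge1),\qquad \rho(x)=1\ \ (|x|\le1),\qquad
\rho_j=\rho(b_j).
\]
Unmarked norms are spectral or Euclidean.

\begin{definition}\label{def:adm}
A matrix $V=[v_1,\dots,v_\ell]\in\C^{n\times\ell}$, $\ell<n$, is
\emph{admissible} if
\[
V^HV=I,\qquad V^HBV=T=\diag(t_1,\dots,t_\ell),\qquad
t_1\ge\dots\ge t_\ell\ge1 .
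\]
Its residual is $R=[r_1,\dots,r_\ell]=BV-VT$, and its \emph{leakage} is
\[
\mu=\|\rho(B)^m(I-VV^H)\|\in[1,\rho_1^m].
\]
\end{definition}

In words, $V$ consists of Ritz vectors of $A$ whose Ritz values do not exceed
$\alpha$. After each Rayleigh--Ritz step, ChASE sets $\alpha$ to the largest
Ritz value \cite[Alg.~1]{WSD}. Every array that it filters after the first one
is therefore admissible, however far it is from convergence.

\subsection{Condition number estimates and CholeskyQR}

Let $Z$ be the filtered array. Assuming $1<\rho_\ell^m<1+\sqrt2$, Proposition
3.2 of \cite{DW} states for a single degree that
\begin{equation}\label{eq:DW1}
\kappa_2(Z)\le\eta\rho_1^m,\qquad
\eta=\frac{\rho_\ell^m+1}{\rho_\ell^m(\rho_\ell^m-1)}>1 .
\end{equation}
For $k$ locked vectors $Y$ and degrees $m_{k+1}\le\dots\le m_\ell=m$, Corollary
3.5 there states that
\begin{equation}\label{eq:DW2}
\kappa_2([Y\ Z])\lesssim\eta\,\rho_{k+1}^{m_{k+1}}\rho_1^{m-m_{k+1}} .
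\end{equation}
The derivations use $\|(X^HV)^{-1}\|=1$, where $X$ holds the first $\ell$
eigenvectors. For orthonormal $V$ this is true only if $V$ and $X$ have the same
range. Some hypothesis on $V$ is needed, since a column of $V$ could be an
eigenvector that the filter annihilates.

Besides $\kappa_2$ we study the optimally scaled condition number (see
\cite{vdS})
\[
\kappa_*(Z)=\inf\{\kappa_2(ZD): D\text{ positive diagonal}\}.
\]
Barring overflow and underflow, scaling the columns by powers of two does not
change the orthogonal factor that unshifted CholeskyQR or CholeskyQR2 computes in
binary arithmetic. Indeed, every intermediate quantity is merely multiplied by a
power of two. Orthogonality guarantees such as those of \cite{YNYF} thus hold
with $\kappa_2$ replaced by $2\kappa_*$.

Our results concern admissible $V$ and a filter applied in exact arithmetic.

\begin{enumerate}
\item For a single degree and no locking, with no further hypothesis
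(Theorem~\ref{thm:single}),
\begin{equation}\label{eq:main}
\kappa_2(Z)\le\frac{C_m(b_1)}{C_m(t_\ell)}\le\rho_1^m,
\qquad
\kappa_*(Z)\le1+\frac{100\,m\mu}{C_m(t_\ell)} .
\end{equation}
The first inequality is attained. It justifies the choice $\eta=1$ made
empirically in \cite{DW}, whereas the $\eta$ of \eqref{eq:DW1} is unbounded as
$\rho_\ell\to1$. The bound on $\kappa_*$ is optimal up to a factor
$O(\log^2(10m\mu))$, at least for $\mu\le\exp(m)/(10m)$
(Proposition~\ref{prop:lower}).

\item Consider a run with constant degree, no locking and the ChASE choice of
$\alpha$, whose starting space makes an angle $\phi<\pi/2$ with the range of
$X$. Once the hypothesis $\rho_\ell^m<1+\sqrt2$ of \cite{DW} has held in one
iteration, all later iterations satisfy (Corollary~\ref{cor:run})
\begin{equation}\label{eq:linear}
\kappa_*(Z)\le250\,m\,(1+2\tan\phi).
\end{equation}
This bound is linear in the degree and does not contain $\rho_1$.

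\item Both bounds in \eqref{eq:main} extend to optimized degrees and to
inexactly locked vectors, provided the residuals of the columns that are locked
or have a reduced degree meet explicit smallness conditions
(Theorems~\ref{thm:opt} and~\ref{thm:lock}). After a rescaling of the locked
block, this gives a rigorous form of \eqref{eq:DW2}.

\item A condition of this kind is necessary. With two different degrees, $Z$ can
be rank deficient although $V$ is admissible and $1<\rho_\ell^m<1+\sqrt2$
(Proposition~\ref{prop:singular}). So \eqref{eq:DW2} is false in general, already
for $k=0$.
\end{enumerate}

Section~\ref{sec:dec} decomposes the filtered vectors and contains the main
technical estimate. Section~\ref{sec:bounds} derives the condition number bounds.
Section~\ref{sec:ex} gives the extremal examples, and Section~\ref{sec:end}
concludes.

\section{Spectral decomposition of the filtered Ritz vectors}\label{sec:dec}

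We first collect some scalar inequalities. We then show that the filter acts on
admissible vectors as a diagonal scaling, up to an error of order $m\mu$.
Finally we describe the corrections caused by optimized degrees and by locking.

\subsection{Inequalities for Chebyshev polynomials}

Let $U_j$ be the Chebyshev polynomial of the second kind. For $x=\cosh\xi$ with
$\xi\ge0$ we have $\rho(x)=\exp\xi$ and $C_j(x)=\cosh j\xi$. Hence
$|C_m|\le\rho^m$ on $[-1,\infty)$ and $\rho^m\le2C_m$ on $[1,\infty)$.

\begin{lemma}\label{lem:cheb}
Let $0\le j\le m$ and $t\ge1$.
\begin{enumerate}
\item[(a)] For $-1\le x\le t$ we have $|C_j(x)|\le C_j(t)$, $|U_j(x)|\le U_j(t)$
and $|C_j'(x)|\le C_j'(t)\le j^2C_j(t)/t$.
\item[(b)] $C_j/C_m$ is nonincreasing on $[1,\infty)$, and
$t^{m-j}\le C_m(t)/C_j(t)\le\rho(t)^{m-j}$.
\item[(c)] For all $x\ge-1$ we have
$C_m(x)^2\ge C_m(t)^2+2C_m(t)C_m'(t)(x-t)$.
\end{enumerate}
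\end{lemma}

\begin{proof}
The first inequality in (a) is clear. It passes to $U_j$ and to $C_j'=jU_{j-1}$,
which are nonnegative combinations of $C_0,\dots,C_j$. At $t=\cosh\xi$,
\[
\frac{C_j'}{C_j}=\frac{j\tanh j\xi}{\sinh\xi},\qquad
\frac{C_{j+1}}{C_j}=\cosh\xi+\tanh j\xi\,\sinh\xi .
\]
The first quotient increases with $j$, and it is at most $j^2/t$ because
$\tanh j\xi\le j\tanh\xi$. The second lies in $[t,\rho(t)]$. This proves (a) and
(b). By (a), $C_{2m}'(x)\le C_{2m}'(t)$ on $[-1,t]$, and the reverse holds on
$[t,\infty)$. So on $[-1,\infty)$ the polynomial $C_{2m}=2C_m^2-1$ lies above its
tangent at $t$, which is (c).
\end{proof}

We also use the standard solution of the perturbed three-term recurrence. For a
matrix $W$ and a square matrix $S$ of matching size,
\begin{equation}\label{eq:rec}
C_j(B)W-WC_j(S)=2\sideset{}{'}\sum_{i=0}^{j-1}U_{j-1-i}(B)\,(BW-WS)\,C_i(S),
\end{equation}
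where the prime halves the term $i=0$. Indeed, both sides vanish for $j=0$, equal
$BW-WS$ for $j=1$, and satisfy
$\Gamma_{j+1}=2B\Gamma_j-\Gamma_{j-1}+2(BW-WS)C_j(S)$. For scalars this reads
\begin{equation}\label{eq:dd}
2\sideset{}{'}\sum_{i=0}^{j-1}U_{j-1-i}(x)C_i(t)=\frac{C_j(x)-C_j(t)}{x-t},
\end{equation}
with the value $C_j'(t)$ at $x=t$.

\subsection{Filtering Ritz vectors with a single degree}

\begin{theorem}\label{thm:dec}
If $V$ is admissible, then $G=C_m(B)V-VC_m(T)$ satisfies $\|G\|\le50\,m\mu$.
\end{theorem}

\begin{proof}
We have $(I-VV^H)G=(I-VV^H)C_m(B)V$, which has norm at most $\mu$. It remains to
bound the Hermitian matrix $E=V^HG=V^HC_m(B)V-C_m(T)$. For $m=1$ it vanishes, so
let $m\ge2$. We group the Ritz values into windows on which $\rho^m$ doubles, and
show that the contributions of the windows decay geometrically.

\emph{Step 1: the windows.} Put $h=(\log2)/m$ and $L=4m\mu\ge8$. For $s\ge0$ let
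\[
\xi_s=\frac{\log L}{m}+sh\ge(s+3)h,\qquad x_s=\cosh\xi_s,\qquad
\varepsilon_s=\frac{\mu}{2^sL}=\frac{2^{-s}}{4m}\le\frac18 .
\]
Then $\rho(x_s)^m=2^sL$ and $C_m(x_s)\le0.51\cdot2^sL$. For $s\ge1$ let
$w_s=x_s-x_{s-1}=2\sinh(h/2)\sinh(\xi_s-h/2)$. Since $h\le(\log 2)/2$,
\begin{equation}\label{eq:sinh}
\frac{\sinh(\xi+h)}{\sinh\xi}\le\frac{\sinh4.5h}{\sinh3.5h}
\le\frac{2^{9/4}-2^{-9/4}}{2^{7/4}-2^{-7/4}}<\frac32
\qquad(\xi\ge3.5h).
\end{equation}
Moreover $(\cosh(\xi+1.5h)+1)/\sinh\xi$ decreases in $\xi$. Therefore, for
$s\ge1$,
\begin{equation}\label{eq:w}
w_s\le w_{s+1}\le\tfrac32w_s,\qquad
\frac{x_{s+1}+1}{w_s}\le\frac{\cosh5h+1}{3.5h^2}\le\frac73m^2 .
\end{equation}

Let $V_0$ consist of the columns with $t_j\le x_1$. For $s\ge1$ let $V_s$ consist
of those with $x_s<t_j\le x_{s+1}$. Empty blocks are ignored. Write
$T_s,R_s,G_s$ for the corresponding blocks of $T,R,G$, and
$V_{\ge s}=[V_s,V_{s+1},\dots]$. Let $\Pi_s$ be the spectral projector of $B$ for
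$[-1,x_s]$, and $\bar\Pi_s=I-\Pi_s$. Since $V^HR_s=0$,
\begin{equation}\label{eq:leak}
\|\rho(B)^mR_s\|\le\mu\|R_s\| .
\end{equation}

\emph{Step 2: the lowest block.} Let $N=\rho(B)^m\bar\Pi_2V_0/(4L)$ and
$g=\|N\|$. Then
\[
BN-NT_0=\rho(B)^m\bar\Pi_2R_0/(4L).
\]
We argue as in the $\sin\Theta$ theorem \cite{DK}. If $g>0$, take unit vectors
$u,v$ with $Nv=gu$ and $N^Hu=gv$. Then $u$ lies in the range of $\bar\Pi_2$, so
$u^H(BN-NT_0)v=g(u^HBu-v^HT_0v)\ge gw_2$. By \eqref{eq:leak},
\begin{equation}\label{eq:g}
g\le\|R_0\|/(16mw_2).
\end{equation}
Since $T_0\succeq I$, we have
$R_0^HR_0=V_0^HB^2V_0-T_0^2\preceq V_0^H(B^2-I)V_0$. The function
$\exp(-m\xi)\sinh\xi$ decreases for $\xi\ge\xi_2$, because there
$\coth\xi\le1+1/(5h)\le m$. Hence
\[
B^2-I\preceq\sinh^2\xi_2\,\bigl(\Pi_2+(4L)^{-2}\rho(B)^{2m}\bar\Pi_2\bigr),
\qquad \|R_0\|\le\sqrt{1+g^2}\,\sinh\xi_2 .
\]
By \eqref{eq:sinh}, $w_2\ge h\sinh\xi_1\ge\frac23h\sinh\xi_2$. So \eqref{eq:g}
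gives $g\le3\sqrt{1+g^2}/(32\log2)$, and therefore $\sqrt{1+g^2}\le1.01$. As
$C_m/\rho^m$ decreases on $[1,\infty)$, we also have
$\|C_m(B)V_0\|\le C_m(x_2)\sqrt{1+g^2}$. Thus
\begin{equation}\label{eq:G0}
\|G_0\|\le1.01\,C_m(x_2)+C_m(x_1)\le3.1L .
\end{equation}

\emph{Step 3: the residuals of the other blocks.} Fix $s\ge1$ and put
\[
W=\Pi_{s-1}V_s,\quad H=(x_sI-B)\Pi_{s-1},\quad \Delta=T_s-x_sI,\quad
q=\varepsilon_{s-1}\|R_s\| .
\]
Then $w_s\Pi_{s-1}\preceq H\preceq(x_s+1)I$ and $0\preceq\Delta\preceq w_{s+1}I$.
Also $\Pi_{s-1}R_s=-(HW+W\Delta)$, and $\|\bar\Pi_{s-1}R_s\|\le q$ by
\eqref{eq:leak}. The orthogonality $V_s^HR_s=0$ becomes
\[
W^HHW+W^HW\Delta=V_s^H\bar\Pi_{s-1}R_s ,
\]
and the right side has norm at most $q$. At a unit dominant eigenvector $u$ of
$W^HW$, the quadratic form of the left side is
$u^HW^HHWu+\|W\|^2u^H\Delta u\ge w_s\|W\|^2$. It follows that
\[
w_s\|W\|^2\le q,\qquad \|H^{1/2}W\|^2\le q+w_{s+1}\|W\|^2\le\tfrac52q .
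\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\|\Pi_{s-1}R_s\|^2
&\le\bigl(\sqrt{x_s+1}\,\|H^{1/2}W\|+w_{s+1}\|W\|\bigr)^2\\
&\le(x_{s+1}+1)\bigl(\|H^{1/2}W\|^2+w_{s+1}\|W\|^2\bigr)\le4(x_{s+1}+1)q .
\end{align*}
Adding $\|\bar\Pi_{s-1}R_s\|^2\le\|R_s\|^2/64$ yields
$\|R_s\|\le\frac{256}{63}(x_{s+1}+1)\varepsilon_{s-1}$. With \eqref{eq:w} we obtain
\begin{equation}\label{eq:omega}
\|\Pi_{s-1}V_s\|^2\le\frac q{w_s}\le\frac{256}{63}\cdot\frac73\,m^2
\varepsilon_{s-1}^2\le\omega_s:=2.4\cdot4^{-s}.
\end{equation}

\emph{Step 4: the contribution of block $s\ge1$.} The projectors $\Pi_s$ increase
with $s$, so \eqref{eq:omega} gives
$\|\Pi_{s-1}V_{\ge s}\|^2\le\sum_{i\ge s}\omega_i=\frac43\omega_s$. Next,
$\Pi_{s-1}G_s=C_m(B)W-WC_m(T_s)$, so
\[
\|\Pi_{s-1}G_s\|\le\bigl(C_m(x_{s-1})+C_m(x_{s+1})\bigr)\sqrt{\omega_s}
\le1.275\cdot2^sL\sqrt{\omega_s}.
\]
For $i<m$ the function $U_i/\rho^m=\sum_{l=0}^i\rho^{\,i-2l-m}$ decreases on
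$[1,\infty)$. Hence \eqref{eq:leak} gives
$\|U_i(B)\bar\Pi_{s-1}R_s\|\le U_i(x_{s-1})\,q$. Also
$\|C_i(T_s)\|\le C_i(x_{s+1})$. From \eqref{eq:rec} and \eqref{eq:dd},
\[
\|\bar\Pi_{s-1}G_s\|\le\frac{C_m(x_{s+1})-C_m(x_{s-1})}{x_{s+1}-x_{s-1}}\,q
\le\frac{C_m(x_{s+1})}{2w_s}\,q\le0.51\cdot2^sL\,\omega_s .
\]
Combining these three estimates,
\begin{equation}\label{eq:Gs}
\|V_{\ge s}^HG_s\|\le\|\Pi_{s-1}V_{\ge s}\|\,\|\Pi_{s-1}G_s\|
+\|\bar\Pi_{s-1}G_s\|\le2\cdot2^sL\,\omega_s=4.8\cdot2^{-s}L .
\end{equation}

\emph{Step 5: summation.} Write $E=\sum_{s\ge0}E_s$, where $E_s$ keeps the blocks
$V_i^HG_j$ with $\min(i,j)=s$. Block column $s$ of $E_s$ has norm
$\|V_{\ge s}^HG_s\|$. As $E$ is Hermitian, the remaining columns of $E_s$ form the
adjoint of a part of that block column. So
$\|E_s\|\le\sqrt2\,\|V_{\ge s}^HG_s\|$. By \eqref{eq:G0} and \eqref{eq:Gs},
$\|E\|\le\sqrt2\,(3.1+4.8)L<45\,m\mu$, and $\|G\|\le\mu+\|E\|\le50\,m\mu$.
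\end{proof}

\subsection{The case of optimized degrees}\label{sec:decopt}

Let column $j$ of an admissible $V$ receive the degree $m_j$, where
$0\le m_j\le m$. The degrees need not be ordered. Define
\begin{equation}\label{eq:tau}
\tau_j=\begin{cases}\|r_j\|/C_{m_j}(t_j),&m_j<m,\\0,&m_j=m,\end{cases}
\qquad\tau=\Bigl(\sum_j\tau_j^2\Bigr)^{1/2}.
\end{equation}
Degree optimization \cite{WSD} aims at $e\|r_j\|\rho(t_j)^{-m_j}\le\tol$, where
$\tol$ is the residual tolerance. If every column with $m_j<m$ meets this target,
then $\tau\le2\sqrt\ell\,\tol/e$. Columns of full degree do not contribute to
$\tau$, whatever their residuals.

\begin{lemma}\label{lem:opt}
Let $S$ have the columns $\bigl(C_m(t_j)/C_{m_j}(t_j)\bigr)\,C_{m_j}(B)v_j$. Then
\begin{equation}\label{eq:S}
S=C_m(B)V+\Phi\,C_m(T),
\end{equation}
where column $j$ of $\Phi$ is $\psi_j(B)r_j/C_{m_j}(t_j)$ for a polynomial
$\psi_j$. Here $\psi_j=0$ if $m_j=m$, and in general
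\begin{equation}\label{eq:psi}
|\psi_j(x)|\le m^2\quad(|x|\le1),\qquad |\psi_j(x)|\le m^2C_m(x)/x\quad(x\ge1).
\end{equation}
In particular $\|\Phi\|\le m^2\mu\tau$.
\end{lemma}

\begin{proof}
Put $u=C_{m_j}/C_m$ and $\psi_j(x)=(C_{m_j}(x)-u(t_j)C_m(x))/(x-t_j)$. Since
$r_j=(B-t_jI)v_j$, this gives \eqref{eq:S}. Let $m_j<m$. For $x\ge1$,
Lemma~\ref{lem:cheb} gives $u(x)\le1/x$ and
\[
0\le-u'(x)\le u(x)\,C_m'(x)/C_m(x)\le m^2/x^2 .
\]
Hence $|u(x)-u(t_j)|\le m^2|x-t_j|/x$, which is the second bound in
\eqref{eq:psi}. For $|x|\le1$, both $C_{m_j}(x)$ and $C_m(x)$ lie in
$[1-m^2(1-x),1]$. Therefore
\[
|C_{m_j}(x)-u(t_j)C_m(x)|\le m^2(1-x)+\bigl(1-u(t_j)\bigr)\le m^2(t_j-x),
\]
which is the first bound. Finally $|\psi_j|\le m^2\rho^m$ and $V^Hr_j=0$, so
column $j$ of $\Phi$ has norm at most $m^2\mu\tau_j$.
\end{proof}

\subsection{The case of locked vectors}\label{sec:declock}

Let $[Y\ Y_\perp]$ be unitary, where $Y\in\C^{n\times k}$ holds the locked
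vectors. Put
\[
B'=Y_\perp^HBY_\perp,\qquad \nu=\|Y_\perp^HBY\| .
\]
If each locked vector has residual at most $\tol$ with respect to $A$, then
$\nu\le\sqrt k\,\tol/e$.

\begin{lemma}\label{lem:lock}
If $b_1\ge1$ and $0\le j\le m$, then
\begin{align*}
\|C_j(B)Y_\perp-Y_\perp C_j(B')\|&\le m^2\nu\,C_j(b_1),\\
\|Y_\perp^HC_j(B)Y_\perp-C_j(B')\|&\le m^4\nu^2\,C_j(b_1).
\end{align*}
\end{lemma}

\begin{proof}
The spectra of $B$ and $B'$ lie in $[-1,b_1]$, and
$BY_\perp-Y_\perp B'=Y(Y^HBY_\perp)$ has norm $\nu$. By \eqref{eq:rec},
\eqref{eq:dd} and Lemma~\ref{lem:cheb}(a), the first norm is at most
$\nu C_j'(b_1)\le m^2\nu C_j(b_1)$. In particular
$\|Y_\perp^HC_j(B)Y\|\le m^2\nu C_j(b_1)$. Taking nonnegative combinations gives
$\|Y_\perp^HU_i(B)Y\|\le m^2\nu U_i(b_1)$ for $i\le m$. Now multiply
\eqref{eq:rec} on the left by $Y_\perp^H$. Each term gains the factor $m^2\nu$,
which proves the second bound.
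\end{proof}

\section{Bounds for the condition number of the filtered array}
\label{sec:bounds}

We treat in turn a single degree, optimized degrees and locking. We then bound
the leakage along the iteration. Throughout, $V$ is admissible and
\[
F=C_m(t_\ell)\ge1,\qquad K=50\,m\mu,\qquad \kappa_0=1+2K/F .
\]
Singular values are listed in decreasing order.

\subsection{One degree for all vectors and no locking}

The next lemma constructs the scaling. Roughly, it divides column $j$ by the
larger of $C_m(t_j)$ and $K$.

\begin{lemma}\label{lem:scale}
Let $S\in\C^{n\times\ell}$ and $0\le\delta<1$. Suppose that for all
$a\in\C^\ell$, with $y=C_m(T)a$,
\begin{equation}\label{eq:three}
\begin{gathered}
(1-\delta)F\|a\|\le\|Sa\|,\qquad (1-\delta)\|y\|\le(1+K/F)\|Sa\|,\\
\|Sa\|\le(1+\delta)(\|y\|+K\|a\|).
\end{gathered}
\end{equation}
Then there is a diagonal $D\succeq C_m(T)$ such that the singular values of
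$SD^{-1}$ lie in $[(1-\delta)/\kappa_0,\,1+\delta]$.
\end{lemma}

\begin{proof}
Take $D\succ0$ with $D^2=\frac{2K+F}{K+F}\bigl(C_m(T)^2+K(K+F)I\bigr)$. By the
Cauchy--Schwarz inequality, $\|y\|+K\|a\|\le\|Da\|$, which gives the upper bound.
The first two hypotheses give
\[
(1-\delta)^2\|Da\|^2\le\frac{2K+F}{K+F}\cdot\frac{(K+F)^2+K(K+F)}{F^2}\,\|Sa\|^2
=\kappa_0^2\|Sa\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:single}
Let $V$ be admissible and $Z=C_m(B)V$. Then for $j=1,\dots,\ell$,
\begin{equation}\label{eq:sv}
C_m(t_j)\le\sigma_j(Z)\le\min\{C_m(b_j),\ C_m(t_j)+50\,m\mu\}.
\end{equation}
Moreover,
\[
\kappa_2(Z)\le\frac{C_m(b_1)}{C_m(t_\ell)}\le\rho_1^m,\qquad
\kappa_*(Z)\le1+\frac{100\,m\mu}{C_m(t_\ell)} .
\]
If $V$ consists of the first $\ell$ eigenvectors, then
$\kappa_2(Z)=C_m(b_1)/C_m(t_\ell)$.
\end{theorem}

\begin{proof}
The lower bound is a Jensen argument of the kind used for convex functions of
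Hermitian matrices (see \cite{Bou}), with Lemma~\ref{lem:cheb}(c) in place of
convexity. A unit vector $v$ in the span of $v_1,\dots,v_j$ has $v^HBv\ge t_j$, so
\[
\|C_m(B)v\|^2\ge C_m(t_j)^2+2C_m(t_j)C_m'(t_j)\,(v^HBv-t_j)\ge C_m(t_j)^2 .
\]
The max-min principle gives $\sigma_j(Z)\ge C_m(t_j)$. By interlacing,
$b_j\ge t_j\ge1$, so $\sigma_j(Z)\le\sigma_j(C_m(B))=C_m(b_j)$. The remaining
bound in \eqref{eq:sv} follows from Theorem~\ref{thm:dec} and Weyl's inequality.
The statements on $\kappa_2$ follow from \eqref{eq:sv}.

Finally, with $y=C_m(T)a$ we have $\|Za\|\ge F\|a\|$ and $\|Za-Vy\|\le K\|a\|$.
These imply \eqref{eq:three} for $S=Z$ and $\delta=0$, so
$\kappa_*(Z)\le\kappa_0$.
\end{proof}

\begin{remark}
The last step works with any $K\ge\|Z-VC_m(T)\|$. In particular
\begin{equation}\label{eq:cert}
\kappa_*(Z)\le1+2\,\|Z-VC_m(T)\|_{\mathrm F}/C_m(t_\ell).
\end{equation}
If $V$ is kept, the Frobenius norm on the right costs $O(n\ell)$ operations after
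filtering. It requires no knowledge of $\mu$ or of $\lambda_1$.
\end{remark}

\subsection{Optimized degrees}

With different degrees, $\kappa_2$ depends on how the polynomials are normalized.
Fix $\gamma\ge b_1$ and put $p_i=C_i/C_i(\gamma)$. Up to signs, the normalization
in \cite{DW} is $\gamma=b_1$. By Lemma~\ref{lem:cheb}(b),
\begin{equation}\label{eq:mono}
p_i(x)\text{ is nonincreasing in }i\text{ for each }x\in[1,\gamma].
\end{equation}

\begin{theorem}\label{thm:opt}
Let $V$ be admissible, $0\le m_j\le m$, $m_*=\min_jm_j$ and
$Z=[p_{m_1}(B)v_1,\dots,p_{m_\ell}(B)v_\ell]$. With $\tau$ as in \eqref{eq:tau},
put
\[
\delta=51\,m^4\mu\tau,\qquad \delta'=m\bigl(8\sqrt\ell\,\mu\tau\bigr)^{1/2},
\]
and assume $\delta<1$. Then
\begin{equation}\label{eq:opt}
\sigma_\ell(Z)\ge(1-\delta)\,p_m(t_\ell),\qquad
\sigma_1(Z)\le(1+\delta')\,p_{m_*}(b_1),\qquad
\kappa_*(Z)\le\frac{1+\delta}{1-\delta}\,\kappa_0 .
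\end{equation}
In particular, for $\gamma=b_1$,
\[
\kappa_2(Z)\le\frac{1+\delta'}{1-\delta}\cdot\frac{C_m(b_1)}{C_m(t_\ell)} .
\]
\end{theorem}

\begin{proof}
\emph{The scaled condition number.} We verify \eqref{eq:three} for the matrix $S$
of Lemma~\ref{lem:opt}, which is a positive column scaling of $Z$. Define
$\chi(x)=1$ for $x\le t_\ell$, and
\[
\chi(x)=\bigl(F^2+2FC_m'(t_\ell)(x-t_\ell)\bigr)^{1/2}\big/\,C_m(x)
\qquad(x>t_\ell).
\]
By Lemma~\ref{lem:cheb}(c), $0<\chi\le1$, and on $[-1,\infty)$ the function
$(\chi C_m)^2$ lies on or above the tangent of $C_m^2$ at $t_\ell$. As in the proof
of Theorem~\ref{thm:single}, $\|\chi(B)C_m(B)Va\|\ge F\|a\|$.

For $x>t_\ell$ we have $\chi(x)C_m(x)\le F\sqrt{1+2m^2(x-1)}\le mFx$. So
\eqref{eq:psi} gives $|\chi\psi_j|\le m^3F$ on $[-1,\infty)$. Together with the
bound on $\|\Phi\|$, this yields
\[
\|\chi(B)\Phi\|\le\vartheta:=m^2\tau\min\{\mu,mF\}.
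\]
Note that $\vartheta(1+K/F)\le m^2\mu\tau+K\vartheta/F\le
m^2\mu\tau+m^3K\tau\le\delta$.

Let $y=C_m(T)a$, so that $Sa=C_m(B)Va+\Phi y$. Multiplying by $\chi(B)$ gives the
first of the following inequalities, and Theorem~\ref{thm:dec} gives the second:
\begin{equation}\label{eq:two}
F\|a\|\le\|Sa\|+\vartheta\|y\|,\qquad
\|Sa-Vy\|\le K\|a\|+m^2\mu\tau\|y\| .
\end{equation}
The second one implies the upper bound on $\|Sa\|$ in \eqref{eq:three}. Together
they give
\[
\|y\|\le(1+K/F)\|Sa\|+(K\vartheta/F+m^2\mu\tau)\|y\|,
\]
so $(1-\delta)\|y\|\le(1+K/F)\|Sa\|$. Inserting this into \eqref{eq:two} gives
$F\|a\|\le\|Sa\|/(1-\delta)$. Thus \eqref{eq:three} holds, and
Lemma~\ref{lem:scale} bounds $\kappa_*(Z)$.

\emph{The smallest singular value.} We have
$Z=S\diag\bigl(p_{m_j}(t_j)/C_m(t_j)\bigr)$. By \eqref{eq:mono}, the diagonal
entries are at least $1/C_m(\gamma)$. Since $\sigma_\ell(S)\ge(1-\delta)F$, the
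bound follows.

\emph{The largest singular value.} Let $M=p_{m_*}(b_1)$. For $m_*\le i\le m$ we
have $|p_i|\le M$ and $|p_i'|\le m^2M$ on $[-1,b_1]$. Hence
$|p_i(x)-p_i(t_j)|^2\le2m^2M^2|x-t_j|$ on that interval. Let $m_j<m$, and let
$\bar\Pi$ be the spectral projector of $B$ for $(t_j,\infty)$. From $V^Hr_j=0$ we
get
\[
v_j^H|B-t_jI|v_j=2v_j^H\bar\Pi r_j\le2\mu\|r_j\|\rho(t_j)^{-m}\le2\mu\tau_j ,
\]
and therefore
\begin{equation}\label{eq:col}
\|p_i(B)v_j-p_i(t_j)v_j\|^2\le4m^2M^2\mu\tau_j .
\end{equation}
Permute the columns so that $V=[V_1\ V_2]$ and $Z=[Z_1\ Z_2]$, where the first
blocks hold the columns with $m_j<m$. Let $D_1=\diag(p_{m_j}(t_j))$ for these
columns. Then
\[
Z=\bigl[V_1D_1\ \ (I-V_1V_1^H)Z_2\bigr]+\bigl[Z_1-V_1D_1\ \ V_1V_1^HZ_2\bigr].
\]
The two blocks of the first matrix have orthogonal ranges, so its norm is at most
$M$. Apply \eqref{eq:col} with $i=m_j$ to $Z_1-V_1D_1$, and with $i=m$ to
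$Z_2^HV_1=V_2^Hp_m(B)V_1$, using $V_2^HV_1=0$. Each block of the second matrix then
has squared norm at most $4m^2M^2\mu\sqrt\ell\,\tau$. So that matrix has norm at
most $\delta'M$.
\end{proof}

\subsection{Locked and deflated vectors}

We keep the notation of Section~\ref{sec:declock}, with $1\le k<\ell<n$. Let the
active block $V=[v_{k+1},\dots,v_\ell]$ be admissible and orthogonal to $Y$. Then
$V'=Y_\perp^HV$ is admissible for $B'$, with the same Ritz values and with
residuals $Y_\perp^Hr_j$. In this subsection $\mu,\tau,\delta,\delta'$ and
$\kappa_0$ refer to the pair $(B',V')$. Let $b'$ be the largest eigenvalue of $B'$.

\begin{theorem}\label{thm:lock}
Let $\gamma=b_1$, $0\le m_j\le m$, $m_*=\min_{j>k}m_j$ and
$Z=[p_{m_{k+1}}(B)v_{k+1},\dots,p_{m_\ell}(B)v_\ell]$. Put
\[
\epsilon=\sqrt\ell\,m^2\nu\,C_m(b_1)/F,\qquad
\epsilon'=\sqrt\ell\,m^4\nu^2\,C_m(b_1)/F .
\]
If $\delta+\epsilon'<1$, there is a scalar $s>0$ such that
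\begin{equation}\label{eq:lock1}
\kappa_2([sY\ Z])\le
\frac{(1+\delta')\,\rho(b')^{m_*}\rho_1^{m-m_*}/F+5\epsilon}{1-\delta-\epsilon'} .
\end{equation}
If $\delta+\epsilon'\kappa_0<1$, then
\begin{equation}\label{eq:lock2}
\kappa_*([Y\ Z])\le\frac{1+\delta+5\epsilon}{1-\delta-\epsilon'\kappa_0}\,\kappa_0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $Z'$ have the columns $p_{m_j}(B')Y_\perp^Hv_j$. Let $\Omega$ be positive
diagonal with $\|\Omega\|\le C_m(b_1)/F$. Applying Lemma~\ref{lem:lock} to each
column gives
\[
\|Y^HZ\Omega\|\le\epsilon,\qquad
\|Y_\perp^HZ\Omega-Z'\Omega\|\le\min\{\epsilon,\epsilon'\}.
\]
Suppose that the singular values of $Z'\Omega$ lie in $[a_-,a_+]$, where
$a_->\epsilon'$. Put $s_0=a_++2\epsilon$ and factor
\[
[Y\ Y_\perp]^H[s_0Y\ \ Z\Omega]=
\begin{pmatrix}s_0I&0\\0&Y_\perp^HZ\Omega\end{pmatrix}
\begin{pmatrix}I&Y^HZ\Omega/s_0\\0&I\end{pmatrix}.
\]
The singular values of the first factor lie in $[a_--\epsilon',s_0]$. The second
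factor and its inverse have norm at most $1+\epsilon/s_0$. Hence
\begin{equation}\label{eq:block}
\kappa_2([s_0Y\ \ Z\Omega])\le\frac{s_0(1+\epsilon/s_0)^2}{a_--\epsilon'}
\le\frac{a_++5\epsilon}{a_--\epsilon'} .
\end{equation}

Theorem~\ref{thm:opt} applies to $Z'$, because $\gamma\ge b'$. For
$\Omega=(C_m(b_1)/F)I$, that theorem and Lemma~\ref{lem:cheb}(b) allow
$a_-=1-\delta$ and $a_+=(1+\delta')\rho(b')^{m_*}\rho_1^{m-m_*}/F$. This proves
\eqref{eq:lock1} with $s=s_0F/C_m(b_1)$.

For \eqref{eq:lock2}, take $S$ from Lemma~\ref{lem:opt} and $D=\diag(d_j)$ from
Lemma~\ref{lem:scale}, both for $(B',V')$. Then $SD^{-1}=Z'\Omega$ with
\[
\Omega_{jj}=\frac{C_m(t_j)}{d_j\,p_{m_j}(t_j)}\le\frac1{p_m(t_j)}
\le\frac{C_m(b_1)}F .
\]
Now use \eqref{eq:block} with $a_-=(1-\delta)/\kappa_0$ and $a_+=1+\delta$.
\end{proof}

\begin{remark}
Suppose that no eigenvalue has been skipped, in the sense that
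$Y^HBY\succeq b'I$. Then $|b'-b_{k+1}|\le\nu$ by Weyl's inequality. As
$\tau,\nu\to0$, the right side of \eqref{eq:lock1} therefore tends to that of
\eqref{eq:DW2}, with $\eta$ replaced by $1/F\le1$. The hypotheses involve the
locking error only through $\nu^2$. The scalar $s$ cannot be omitted: for exact
eigenvectors and a single degree, $\kappa_2([Y\ Z])=C_m(b_1)/C_m(b_\ell)$ for
every $k$.
\end{remark}

\subsection{The leakage along the iteration}

Let $[X\ X_\perp]$ be a unitary matrix of eigenvectors, where $X$ belongs to
$b_1,\dots,b_\ell$. Let $\phi$ be the largest principal angle between the ranges
of $V$ and $X$. The next estimate shows that one filtering step removes $\rho_1$
from the leakage. For $\tau=0$ it is a variant of the range finder bound
\cite[Thm.~9.1]{HMT}.

\begin{proposition}\label{prop:leak}
Let $V$ be admissible with $\phi<\pi/2$, and let $0\le m_j\le m$. Let $P_+$ be the
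orthogonal projector onto the span of the vectors $C_{m_j}(B)v_j$. If
$\zeta=2m^2\tau\,C_m(t_1)/\cos\phi<1$, then
\[
\|\rho(B)^m(I-P_+)\|\le\rho_{\ell+1}^m\,\frac{1+2\tan\phi}{1-\zeta} .
\]
\end{proposition}

\begin{proof}
Let $w$ be a unit vector with $P_+w=0$, and put $z=C_m(B)w$. Then $S^Hw=0$, so
\eqref{eq:S} gives $V^Hz=-C_m(T)\Phi^Hw$. By \eqref{eq:psi},
$\|V^Hz\|\le m^2\tau\,C_m(t_1)\|\rho(B)^mw\|$. Now write
$V^Hz=(V^HX)X^Hz+(V^HX_\perp)X_\perp^Hz$. We have $\|(V^HX)^{-1}\|=1/\cos\phi$,
$\|V^HX_\perp\|=\sin\phi$ and $\|X_\perp^Hz\|\le\rho_{\ell+1}^m$. Hence
\[
\|X^Hz\|\le\tfrac12\zeta\,\|\rho(B)^mw\|+\rho_{\ell+1}^m\tan\phi .
\]
Since $b_\ell\ge1$, we also have $\|\rho(B)^mw\|\le2\|X^Hz\|+\rho_{\ell+1}^m$. The
two inequalities prove the claim.
\end{proof}

\begin{corollary}\label{cor:run}
Run the iteration from a Ritz basis with angle $\phi<\pi/2$, with a fixed degree
$m$, a fixed $\beta\ge\lambda_n$ and no locking. In each iteration let
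$\alpha<\beta$ be the current largest Ritz value of $A$. Then in every iteration
after the first,
\[
\kappa_*(Z)\le1+100\,m\,\hat\rho_{\ell+1}^{\,m}\,(1+2\tan\phi),
\]
where $\hat\rho_{\ell+1}$ is the value of $\rho_{\ell+1}$ in any earlier
iteration. In particular, if $\rho_\ell^m<1+\sqrt2$ in one iteration, then
\eqref{eq:linear} holds in all later ones.
\end{corollary}

\begin{proof}
Each $Z=C_m(B)V$ has full rank by Theorem~\ref{thm:single}. Since
$(x-1)C_m(x)^2\ge x-1$ on $[-1,\infty)$, we have
$Z^H(B-I)Z\succeq T-I\succeq0$. So the new Ritz values of $A$ are at most
$\alpha$, and $\alpha$ never increases. As
$b_j=2(\beta-\lambda_j)/(\beta-\alpha)-1$, no $\rho_j$ increases either.

The tangent of the current angle is $\|X_\perp^HV(X^HV)^{-1}\|$. One step
multiplies it by at most $\max_{j>\ell}|C_m(b_j)|/C_m(b_\ell)\le1$. Apply
Proposition~\ref{prop:leak}, with $\zeta=0$, to the preceding iteration. Together
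with these monotonicity properties, it gives
$\mu\le\hat\rho_{\ell+1}^{\,m}(1+2\tan\phi)$. Theorem~\ref{thm:single} and
$\rho_{\ell+1}\le\rho_\ell$ complete the proof.
\end{proof}

\section{Extremal examples}\label{sec:ex}

Both examples have $\ell=2$ and $b_2=\cosh\frac1{2m}$, and exactly two eigenvalues
lie outside the damped interval. Thus $\rho_\ell^m=\exp(1/2)\in(1,1+\sqrt2)$, as
required in \cite{DW}. We write $e_1,e_2$ for the first two coordinate vectors.

\subsection{Growth of the scaled condition number}

\begin{proposition}\label{prop:lower}
Let $\mu_0\ge1$ and $\Lambda=10m\mu_0\le\exp(m)$. There are a matrix $B$ of order
$3$ and an admissible $V$ with $t_2=1$ and $\mu\le2\mu_0$ such that
\[
\kappa_*(C_m(B)V)\ge\frac{m\mu_0}{7\log^2\Lambda} .
\]
\end{proposition}

\begin{proof}
Let $B=\diag(b_1,b_2,-1)$ with $b_1=\cosh(m^{-1}\log\Lambda)$, and put
$d_i=b_i-1$. We use $\xi^2/2\le\cosh\xi-1\le\xi^2$ for $0\le\xi\le1$. Set
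$w_1=1/(10m)$, so that $w_1^2/d_1\le1/50$. Define $w_2>0$ by
$w_1^2/d_1+w_2^2/d_2=1/2$. Let $V$ be a Ritz basis of the plane orthogonal to
$w=(w_1,w_2,1)^T$. As $w_2^2\le1/8$,
\[
\mu^2\le\|\rho(B)^mw\|^2\le\mu_0^2+\exp(1)/8+1\le4\mu_0^2 .
\]

The vector $u=(w_1/d_1,\,w_2/d_2,\,-1/2)^T$ satisfies $u^Tw=0$ and $(B-I)u=w$. So
it is a Ritz vector with Ritz value $1$. The larger Ritz value is at least $b_2>1$
by interlacing. Hence $V$ is admissible, and we may take $v_2=u/\|u\|$. Since
$(u_1/u_2)^2\le1/24$, we have $|e_1^Tv_1|^2\ge1-1/24-w_1^2\ge1/2$.

Now $C_m(b_1)\ge\Lambda/2$, $C_m(b_2)<1.13$ and $w_2/d_2\le2m$. The tangents of the
angles that $C_m(B)v_1$ and $C_m(B)v_2$ make with the line through $e_1$ are
therefore at most
\[
\frac{C_m(b_2)}{C_m(b_1)}\le\frac3\Lambda
\qquad\text{and}\qquad
\frac{C_m(b_2)\,w_2/d_2+1/2}{C_m(b_1)\,w_1/d_1}\le\frac{6md_1}{\mu_0}
\le\frac{6\log^2\Lambda}{m\mu_0}.
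\]
So the sine of the angle between the two filtered vectors is at most
$7\log^2\Lambda/(m\mu_0)$. This angle is invariant under scaling, and the condition
number of a two-column matrix is at least the reciprocal of its sine.
\end{proof}

\subsection{Loss of rank under degree optimization}

\begin{proposition}\label{prop:singular}
For every sufficiently large multiple $m$ of $8$ there are a matrix $B$ of order
$4$ with $b_1=2$ and an admissible $V$ such that the degrees $(m_1,m_2)=(2,m)$ give
a filtered array of rank one. As $m\to\infty$, the angle $\phi$ tends to $0$, and
\[
\tau=O(m\rho_1^{-m/2}),\qquad \mu\tau=O(m^2).
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=c_1/m^2$, where $0<c_1\le1/2$ is a constant fixed below. Put
\[
B=\diag\bigl(2,\ \cosh\tfrac1{2m},\ 2^{-1/2}-\varepsilon,\
-2^{-1/2}-\varepsilon\bigr).
\]
Then $C_2(b_3)<0<C_2(b_4)$, and both numbers are of exact order $\varepsilon$.
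Since $8$ divides $m$, we have $C_m(\pm2^{-1/2})=1$. By Lemma~\ref{lem:cheb}(a),
$C_m(b_3)$ and $C_m(b_4)$ lie in $[1/2,1]$. Define
\[
q_1=q_2=1,\qquad q_4=\frac{b_1+b_2-2b_3}{b_3-b_4},\qquad q_3=2+q_4,\qquad
u_i=\Bigl(\frac{q_i}{|C_2(b_i)C_m(b_i)|}\Bigr)^{1/2}.
\]
All $q_i$ have positive limits. Let $v_1$ and $v_2$ be the normalizations of
$C_m(B)u$ and $C_2(B)u$. By the choice of $q_3$ and $q_4$,
\[
q_1+q_2-q_3+q_4=0,\qquad q_1b_1+q_2b_2-q_3b_3+q_4b_4=0 .
\]
These identities say that $v_1^Tv_2=v_1^TBv_2=0$, so $V=[v_1\ v_2]$ is a Ritz
basis. Both $C_2(B)v_1$ and $C_m(B)v_2$ are nonzero multiples of $C_2(B)C_m(B)u$.
Hence the filtered array has rank one.

The squared entries of $C_2(B)u$ are $q_i|C_2(b_i)/C_m(b_i)|$. Their exact orders
are $\rho_1^{-m},1,\varepsilon,\varepsilon$, so $v_2\to e_2$. In the sum
$\sum_iq_i|C_2(b_i)/C_m(b_i)|(b_i-1)$, the first term is positive and the second is
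at least $1/(10m^2)$. The last two are $O(\varepsilon)$ with an absolute constant.
Fixing $c_1$ small enough thus gives $t_2>1$.

The squared entries of $C_m(B)u$ have exact orders $\rho_1^m,1,m^2,m^2$. So
$\omega=\sin\angle(v_1,e_1)=O(m\rho_1^{-m/2})$. It follows that $t_1\to2$, that $V$
is admissible for large $m$, and that $\phi\to0$. Finally,
\[
\tau\le\|r_1\|\le\|(B-2I)v_1\|\le3\omega,\qquad
\mu\le\rho_1^m\omega+\rho_2^m=O(m\rho_1^{m/2}).\qedhere
\]
\end{proof}

So the hypothesis $51m^4\mu\tau<1$ of Theorem~\ref{thm:opt} cannot be relaxed to
$\mu\tau\le Cm^2$ for a large constant $C$. Nor can it be replaced by a bound on
$\tau$ alone that is an inverse power of $m$.

\section{Summary and conclusions}\label{sec:end}

For admissible Ritz vectors and a single degree, the estimate $\rho_1^m$ used in
\cite{DW} is a rigorous upper bound, and $C_m(b_1)/C_m(t_\ell)$ is its attained
form. After column scaling, the condition number is at most $1+100m\mu$, and
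\eqref{eq:cert} bounds it at a cost of $O(n\ell)$ operations. In the runs covered by
Corollary~\ref{cor:run}, this replaces $\rho_1^m$ by a multiple of
$m\hat\rho_{\ell+1}^{\,m}$ that depends only on the starting angle. Optimized
degrees and locking preserve the one-step bounds up to explicit corrections, under
the residual conditions of Theorems~\ref{thm:opt} and~\ref{thm:lock}. For optimized
degrees some such condition is necessary.

We have not treated the first filtering of a random array or rounding errors inside
the filter, and we report no numerical experiments. For optimized degrees we control
the leakage only one step at a time (Proposition~\ref{prop:leak}), and we do not
follow it through the locking steps. A version of Corollary~\ref{cor:run} for a
complete run with both features remains open.

\begin{thebibliography}{99}

\bibitem{Bou} J.-C. Bourin, \emph{Hermitian operators and convex functions},
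J. Inequal. Pure Appl. Math., 6 (2005), Article 139.

\bibitem{DK} C. Davis and W. M. Kahan, \emph{The rotation of eigenvectors by a
perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{DW} E. Di Napoli and X. Wu, \emph{Estimating the condition number of
Chebyshev filtered vectors with application to the ChASE library},
arXiv:2603.10514, 2026.

\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure
with randomness: probabilistic algorithms for constructing approximate matrix
decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{HN} A. Horning and Y. Nakatsukasa, \emph{Twice is enough for dangerous
eigenvalues}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~68--93.

\bibitem{Rut} H. Rutishauser, \emph{Computational aspects of F. L. Bauer's
simultaneous iteration method}, Numer. Math., 13 (1969), pp.~4--13.

\bibitem{Ste} G. W. Stewart, \emph{Accelerating the orthogonal iteration for the
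eigenvectors of a Hermitian matrix}, Numer. Math., 13 (1969), pp.~362--376.

\bibitem{vdS} A. van der Sluis, \emph{Condition numbers and equilibration of
matrices}, Numer. Math., 14 (1969), pp.~14--23.

\bibitem{WSD} J. Winkelmann, P. Springer, and E. Di Napoli, \emph{ChASE: Chebyshev
accelerated subspace iteration eigensolver for sequences of Hermitian eigenvalue
problems}, ACM Trans. Math. Software, 45 (2019), no.~2, pp.~1--34.

\bibitem{YNYF} Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa, and T. Fukaya,
\emph{Roundoff error analysis of the CholeskyQR2 algorithm}, Electron. Trans.
Numer. Anal., 44 (2015), pp.~306--326.

\bibitem{Zhao} M. Zhao, \emph{Element-wise convergence behavior of subspace
iteration}, arXiv:2609.21540, 2026.

\bibitem{ZSTC} Y. Zhou, Y. Saad, M. L. Tiago, and J. R. Chelikowsky,
\emph{Self-consistent-field calculations using Chebyshev-filtered subspace
iteration}, J. Comput. Phys., 219 (2006), pp.~172--184.

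\end{thebibliography}
\end{document}
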